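# The Cost of Reaching the Decision-Dependency Floor in Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under decision dependency, an optimal decision is only guaranteed to have an expected loss gradient of norm at most $\tau$, the sensitivity of the distribution times the Lipschitz constant of the loss in the random parameter. We ask how many queries are needed to meet this necessary condition up to a small slack $\delta$. We consider smooth non-convex black-box losses, exact population oracles and unrestricted dimension. For smoothness $\beta$ and initial gap $\Delta\ge\tau^2/\beta$, the complexity is of order $(\beta\Delta/\tau^2)(\tau/\delta)^{p}$. The exponent is $p=2$ for deterministic methods that use only contextual gradients, and contextual gradient descent attains it. It is $p=3/2-o(1)$ for deterministic methods that also use objective values. It is $p=4/3$ for randomized methods, with or without objective values. The first and third bounds are tight up to constant factors. Randomization therefore gives a polynomial speedup that is impossible without decision dependency.

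**Key words:** contextual optimization, decision dependency, oracle complexity, lower bounds

## 1 Introduction

Consider a decision maker who observes a context $z$ and solves

$$\min_{x\in\mathbb R^d}\ g(x)=\mathbb E_{y\sim f_x}[l(x,y)],\tag{1}$$

where the law $f_x$ of the random parameter depends on $z$ and on the decision $x$. The paper *Tackling Decision Dependency in Contextual Stochastic Optimization*, cited below as [CGD], proposes contextual gradient descent (CGD) for this problem. As the sample size grows, its contextual gradient converges to

$$G(x)=\mathbb E_{y\sim f_x}[\nabla_x l(x,y)].$$

This field ignores the response of the distribution, so it differs from $\nabla g$. Theorem 3 of [CGD] shows that a minimizer nevertheless satisfies

$$\|G(x)\|\le\tau,\tag{2}$$

where $\tau$ is the sensitivity of $f_x$ times the Lipschitz constant of $l$ in $y$.

The non-convex analysis in [CGD] is organized around this condition. Its Proposition 5 bounds $\|G\|$ at limit points of the Armijo iteration, without a rate. Its Proposition 6 gives the rate $k^{-1/2}$ toward a floor that involves a global gradient bound, and compares this rate with classical lower bounds. It remains to find how fast condition (2) itself can be approached.

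The classical theory suggests that $k^{-1/2}$ is the answer. When $\tau=0$, gradient descent is optimal in high dimension, even among randomized methods with function values (Carmon et al. 2020). We show that for $\tau>0$ the optimal rate is $k^{-3/4}$, and that no deterministic method attains it.

### 1.1 Contributions

Let $\beta$ be the smoothness parameter and $\Delta$ the initial gap, and suppose that $\Lambda=\beta\Delta/\tau^2\ge1$. Table 1 gives the number of population queries needed to reach $\|G(x)\|\le\tau+\delta$ when $\delta/\tau$ is small and the dimension is unrestricted.

**Table 1** Query complexity, up to constants. The constants in the second lower bound depend on $\nu$.

| Method | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| Deterministic | $G$ | $\Lambda(\tau/\delta)^{2}$ | $\Lambda(\tau/\delta)^{2}$ |
| Deterministic | $g,G$ | $\Lambda(\tau/\delta)^{3/2}$ | $\Lambda(\tau/\delta)^{3/2-\nu}$, any $\nu>0$ |
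| Randomized | $G$, or $g,G$ | $\Lambda(\tau/\delta)^{4/3}$ | $\Lambda(\tau/\delta)^{4/3}$ |

**Lower bound for all algorithms.** Our main result is the $4/3$ lower bound (Theorem 2). It holds even if the true gradient $\nabla g$ is revealed. The construction uses independent hidden directions, each exposed during a short window of a periodic clock.

**Matching algorithm.** A randomized method using only $G$ attains this bound (Theorem 1). It follows the normalized flow of $-G$ coarsely, and then recomputes a few random points of the trajectory accurately.

**Separation from deterministic methods.** Objective values improve the deterministic exponent from $2$ to $3/2$, and no further (Theorem 3). The hard objective here is Lipschitz but not smooth. Roughness is needed: if $\nabla g$ is $\beta$-Lipschitz, a deterministic method with values attains $4/3$ up to a logarithm (Proposition 1).

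### 1.2 Applications

**Step sizes and acceleration.** In the population limit, any deterministic step-size schedule or momentum scheme built from contextual gradients falls under the first row of Table 1. Armijo rules fall under the second row, and randomized variants under the third.

**Retraining.** Repeated risk minimization and proximal methods use the whole loss under a frozen distribution. The exponents in the last two rows remain lower bounds on the number of distributions that they must visit (Corollary 1).

### 1.3 Literature Review

**Models with decision dependency.** The field $G$ and the sensitivity assumption come from performative prediction (Perdomo et al. 2020). For non-convex losses and exact gradients, Li and Wai (2024) prove convergence to $\|G\|=O(\tau)$. Anagnostides et al. (2026) prove hardness of finding stable points, and Farina and Perdomo (2026) bound the deployments needed for stable mixtures. These two works concern stability rather than condition (2).

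**Biased gradients.** Ajalloeian and Stich (2020) give upper bounds for biased gradient methods, and Shyam and Bullins (2026) give lower bounds. Their target is a true gradient within a constant factor of the bias, and their bounds stay finite as the slack vanishes. We study the approach to the exact floor, for a field $G$ that is itself Lipschitz.

**Randomization in optimization.** Chewi et al. (2023) separate deterministic from randomized methods for smooth functions of one variable. Our Theorem 3(a) is a direct adaptation of their resisting oracle, and they also use periodic hard instances. Jordan et al. (2023) show that randomization is necessary for dimension-free Goldstein stationarity, and they use bisection to remove it for smooth functions. Proposition 1 borrows that device. Hiding directions from an algorithm is standard (Nemirovski and Yudin 1983, Carmon et al. 2020).

**Randomized integration.** The randomized midpoint rule and its order $3/2$ are known (Stengle 1990, Heinrich 2013; see also Shen and Lee 2019). What we add is that an integration error costs only its square in objective value, and that the resulting algorithm is optimal.

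### Organization

Section 2 states the model. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 concludes. Complete proofs are in the E-Companion.

### Preliminaries

Norms are Euclidean, and $[a]_p^q$ is the projection of $a$ onto the interval $[p,q]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript indicates dependence on a parameter.

## 2 Problem Setting and Oracle Formulation

### 2.1 Problem Setting and Assumptions

The context is fixed and omitted from the notation. Each $f_x$ has a finite mean.

**Assumption 1 (Sensitivity).** *For all $x,x'$, the earth mover's distance satisfies $W_1(f_x,f_{x'})\le\varepsilon\|x-x'\|$.*

**Assumption 2 (Lipschitz loss and gradient).** *The loss is $L_2$-Lipschitz in $y$. Its gradient $\nabla_xl$ is bounded, $L_{1g}$-Lipschitz in $x$ and $L_{2g}$-Lipschitz in $y$.*

These correspond to Assumptions 2–4 and 5(a,b) of [CGD]. Its bounded-range and density-smoothness assumptions are not used in its Propositions 5 and 6 or its Theorem 3, and we do not impose them. Our hard instances use point masses.

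Let $\mathcal P(\tau,\beta,\Delta)$ be the class of instances, in any dimension, with

$$\varepsilon L_2\le\tau,\qquad L_{1g}+\varepsilon L_{2g}\le\beta,\qquad g(0)-\inf g\le\Delta .$$

**Lemma 1 (Inexact descent).** *On this class, $G$ is $\beta$-Lipschitz and*

$$g(x')\le g(x)+\langle G(x),x'-x\rangle+\tau\|x'-x\|+\tfrac\beta2\|x'-x\|^2.\tag{3}$$

*For every continuously differentiable curve $p$,*

$$g(p(1))-g(p(0))\le\int_0^1\big(\langle G(p),\dot p\rangle+\tau\|\dot p\|\big)\,dt.\tag{4}$$

Inequality (3) implies (2) at every minimizer. ([CGD] writes the threshold as $L_1\varepsilon$, but the constant that its argument needs is the Lipschitz constant in $y$.) The threshold cannot be lowered: if $l(x,y)=\tau(x-y)$ and $y=x$, then $g\equiv0$ and $G\equiv\tau$.

### 2.2 Oracles

**Definition 1.** A *$\delta$-solution* is a point with $\|G(x)\|\le\tau+\delta$. The *gradient oracle* returns $G(x)$, and the *value oracle* returns $(g(x),G(x))$. An algorithm knows $\tau,\beta,\Delta,\delta$ and the dimension, and accesses the instance only through its oracle. It succeeds if it queries a $\delta$-solution.

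These oracles are the large-sample limits used in Propositions 4–6 of [CGD]. Replacing $l(x,y)$ by $a\,l(x/b,y)$ and $f_x$ by $f_{x/b}$ maps

$$(\tau,\beta,\Delta,\delta)\ \mapsto\ (a\tau/b,\ a\beta/b^2,\ a\Delta,\ a\delta/b).\tag{5}$$

Hence only $\Lambda=\beta\Delta/\tau^2$ and $\delta/\tau$ matter. In algorithms and proofs we normalize $\tau=\beta=1$, so that $\Delta=\Lambda$.

## 3 Algorithm Design and Convergence Analysis

### 3.1 Two Variants of Contextual Gradient Descent

Both variants use the direction

$$v(x)=-\frac{G(x)}{\max\{1,\|G(x)\|\}}.$$

This is the projection of $-G(x)$ onto the unit ball, so $v$ is $1$-Lipschitz. Both variants start at $0$ and stop as soon as they query a $\delta$-solution.

**Algorithm 1** Value-Checked CGD

1. Set $s=\sqrt{\delta/2}$.
2. While $g(x+sv(x))\le g(x)-s\delta/4$, replace $x$ by $x+sv(x)$.
3. Query the segment from $x$ to $x+sv(x)$ on a grid of spacing at most $\delta/2$.

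Let $\varphi_t$ be the flow of $v$. For $t\le1$, the randomized midpoint rule $\mathrm{RM}(x,t,m)$ approximates $\varphi_t(x)$ by $\hat x_m$, where $\hat x_0=x$, $h=t/m$ and

$$\hat x_{i+1}=\hat x_i+h\,v\big(\hat x_i+\xi_ih\,v(\hat x_i)\big).$$

The $\xi_i$ are fresh independent uniform variables on $[0,1]$.

**Algorithm 2** Randomized Midpoint CGD

1. Set $K=\lceil16\Delta/\delta\rceil$, $m_1=\lceil51\delta^{-1/3}\rceil$ and $m_2=\lceil30\delta^{-2/3}\rceil$.
2. For $k=0,\dots,K-1$, let $x^{k+1}=\mathrm{RM}(x^k,1,m_1)$.
3. Repeat $\lceil28\delta^{-2/3}\rceil$ times: draw $k\in\{0,\dots,K-1\}$ and $t\in[0,1]$ uniformly, and query
$$\mathrm{RM}(x^k,t,m_2)+t\big(x^{k+1}-\mathrm{RM}(x^k,1,m_2)\big).$$

### 3.2 Convergence Analysis

**Theorem 1 (Upper bounds).** *Let $\Lambda\ge1$ and $0<\delta\le\tau$. The following hold on $\mathcal P(\tau,\beta,\Delta)$.*

*(a) CGD with the constant step $\eta=\delta/(\beta(\tau+\delta))$ succeeds within $2\Lambda(\tau/\delta)^2+1$ gradient queries.*

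*(b) Algorithm 1 succeeds within $C\Lambda(\tau/\delta)^{3/2}$ value queries.*

*(c) Algorithm 2 succeeds with probability at least $4/5$ within $C\Lambda(\tau/\delta)^{4/3}$ gradient queries.*

*Proof sketch: Away from solutions, the flow decreases $g$ at rate $\delta$. By (4), an error $e$ per unit time costs only $O(\|e\|^2)$, so accuracy $\sqrt\delta$ suffices. Euler steps reach this accuracy with $\delta^{-1/2}$ queries per unit time, and randomized midpoint steps with $\delta^{-1/3}$. The total time is $O(\Delta/\delta)$. The coarse trajectory may pass solutions without detecting them, and the last step of each algorithm recovers one.*

**Proposition 1 (Smooth objective).** *Under the hypotheses of Theorem 1, suppose also that $\nabla g$ is $\beta$-Lipschitz. Then a deterministic algorithm succeeds within $C\Lambda(\tau/\delta)^{4/3}\log(2\tau/\delta)$ value queries.*

## 4 Lower Bounds

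### 4.1 Randomized Algorithms

**Theorem 2 (Randomized lower bound).** *Let $\Lambda\ge1$ and $0<\delta\le c\tau$. There are $n\ge c\Lambda(\tau/\delta)^{4/3}$ and $d\le Cn\log n$ with the following property. Every randomized algorithm making at most $n/2$ value queries succeeds with probability at most $1/n$ on some $d$-dimensional instance in $\mathcal P(\tau,\beta,\Delta)$. This instance has a $\beta$-Lipschitz $\nabla g$, and the statement remains true if the oracle also returns $\nabla g$.*

*Proof sketch: One coordinate is a clock that cycles through $n$ windows of length $h$. During window $j$, the field pushes with strength $h$ in a hidden direction $u_j$. The resulting displacement $h^2$ can change a smooth objective by $h^4$. We spread this change over the whole cycle. As long as half of the directions are unknown, they jointly make $g$ decrease along the field at a rate of order $nh^4/(nh)=h^3$, which keeps $\|G\|$ above $1+ch^3$. Taking $h^3\asymp\delta$ and $nh^4\asymp\Delta$ gives $n\asymp\Delta\delta^{-4/3}$.*

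### 4.2 Deterministic Algorithms

**Theorem 3 (Deterministic lower bounds).** *Let $\Lambda\ge1$. On $\mathcal P(\tau,\beta,\Delta)$:*

*(a) If $0<\delta\le c\tau$, every deterministic algorithm needs at least $c\Lambda(\tau/\delta)^2$ gradient queries, already in dimension one.*

*(b) Let $H\ge1$ be an integer and $0<\delta\le c_H\tau$. In sufficiently high dimension, every deterministic algorithm needs at least*

$$c_H\,\Lambda\,(\tau/\delta)^{\frac32-\frac1{4H+2}}$$

*value queries.*

*Proof sketch: In (b), the adversary places the push in parts of a window that have not been queried. Objective values could locate those parts by bisection. To prevent this, we split each window into a tree of depth $H$. The directions attached to the children of a node mask the direction of that node until many of them have been found.*

### 4.3 Extension to Retraining

**Corollary 1.** *Suppose that a query $x$ returns $f_x$ and the entire function $x'\mapsto\mathbb E_{y\sim f_x}[l(x',y)]$. Then the query lower bounds of Theorems 2 and 3(b) still hold, with the factor $\Lambda$ replaced by $1$.*

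## 5 Conclusion and Future Directions

Near the floor (2), CGD is optimal among deterministic methods that use only contextual gradients. Objective values and randomization each give a polynomial improvement, and the exponent $4/3$ is the limit for all methods in our oracle model.

Several questions remain open. The deterministic bounds with values differ by a factor $(\tau/\delta)^{o(1)}$. The lower bounds treat the loss as a black box, and a loss known in advance may allow fewer distribution queries. We also do not address fixed dimension or the amount of historical data needed to implement the oracles.

## References

[CGD] Tackling decision dependency in contextual stochastic optimization. Manuscript.

Ajalloeian, A., S. U. Stich. 2020. On the convergence of SGD with biased gradients. arXiv:2008.00051.

Anagnostides, I., R. Chauhan, I. Panageas, T. Sandholm, J. Yan. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.

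Carmon, Y., J. C. Duchi, O. Hinder, A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 71–120.

Chewi, S., S. Bubeck, A. Salim. 2023. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.

Farina, G., J. C. Perdomo. 2026. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Heinrich, S. 2013. Complexity of initial value problems in Banach spaces. *Journal of Mathematical Physics, Analysis, Geometry*, 9 (1), 73–101.

Jordan, M. I., G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. 2023. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300.

Li, Q., H.-T. Wai. 2024. Stochastic optimization schemes for performative prediction with nonconvex loss. arXiv:2405.17922.

Nemirovski, A. S., D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

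Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *International Conference on Machine Learning*.

Shen, R., Y. T. Lee. 2019. The randomized midpoint method for log-concave sampling. arXiv:1909.05503.

Shyam, A., B. Bullins. 2026. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553.

Stengle, G. 1990. Numerical methods for systems with measurable coefficients. *Applied Mathematics Letters*, 3 (4), 25–29.

---

# E-Companion

## EC.1 Proofs of the Upper Bounds

### Proof of Lemma 1

By coupling, the expectations of an $L$-Lipschitz function of $y$ under $f_x$ and $f_{x'}$ differ by at most $L\varepsilon\|x-x'\|$. Applied to $\nabla_xl$, this shows that $G$ is $(L_{1g}+\varepsilon L_{2g})$-Lipschitz. Applied to $l(x',\cdot)$, it gives

$$g(x')\le\mathbb E_{f_x}[l(x',y)]+\tau\|x'-x\|.$$

Smoothness of $l$ in $x$ then gives (3). Summing (3) over a partition of the curve and letting the mesh tend to zero gives (4). ∎

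**Lemma EC.1 (Randomized midpoint error).** *The iterates of $\mathrm{RM}(x,t,m)$ always satisfy $\|\hat x_i-\varphi_{ih}(x)\|\le12/m$. Moreover, $\mathbb E\|\hat x_m-\varphi_t(x)\|^2\le400m^{-3}$.*

*Proof.* Let $\gamma(s)=\varphi_s(x)$ and $e_i=\hat x_i-\gamma(ih)$. Define

$$M_i=h\,v(\gamma(ih+\xi_ih))-\int_{ih}^{(i+1)h}v(\gamma(s))\,ds.$$

The $M_i$ are independent and centered, with $\|M_i\|\le h^2$. Since $v$ is $1$-Lipschitz and $\|v\|\le1$,

$$\|\hat x_i+\xi_ihv(\hat x_i)-\gamma(ih+\xi_ih)\|\le2\|e_i\|+h^2/2.$$

Hence $\|e_{i+1}-e_i-M_i\|\le2h\|e_i\|+h^3/2$. Put $M^*=\max_{k\le m}\|\sum_{i<k}M_i\|$. The discrete Gronwall inequality gives

$$\max_i\|e_i\|\le\exp(2)\,(M^*+m^{-2}/2).$$

We always have $M^*\le1/m$, and Doob's inequality gives $\mathbb E(M^*)^2\le4m^{-3}$. Both claims follow. ∎

### Proof of Theorem 1

**(a)** If $\|G(x)\|>1+\delta$, then $\|G(x)\|-1\ge\eta\|G(x)\|$. By (3), the step decreases $g$ by at least $\eta^2\|G(x)\|^2/2\ge\delta^2/2$. There are at most $2\Delta/\delta^2$ such steps.

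**(b)** There are at most $4\Delta/(s\delta)$ accepted steps, and the final grid has $O(\delta^{-1/2})$ points. It suffices to show that the final segment contains a point with $\|G\|<1+\delta/2$, since the nearest grid point is then a solution.

Suppose it does not. Write $v=v(x)$, and take any $x'$ on the segment. Since $G(x)$ is parallel to $v$, the component of $G(x')$ orthogonal to $v$ has norm at most $s$. Also $\langle G(x'),v\rangle\le-1-\delta+s<0$. Therefore

$$-\langle G(x'),v\rangle\ge\sqrt{(1+\delta/2)^2-\delta/2}\ge1+\delta/4.$$

By (4), the step decreases $g$ by at least $s\delta/4$. It would have been accepted, a contradiction.

**(c)** The number of queries is $O(Km_1+m_2\delta^{-2/3})=O(\Delta\delta^{-4/3})$. For the analysis, let Step 2 run to completion. Define

$$e^k=x^{k+1}-\varphi_1(x^k),\qquad p_k(t)=\varphi_t(x^k)+te^k.$$

The curve $p_k$ joins $x^k$ to $x^{k+1}$. It satisfies $\dot p_k=v(p_k)+r$, where $\|r\|\le2\|e^k\|\le24/m_1\le1/2$.

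Write $N=\|G(p_k(t))\|$ and use $\|\dot p_k\|\le(1+\|\dot p_k\|^2)/2$. If $N\ge1$, then $G=-Nv$ and $\|v\|=1$, so

$$\langle G,\dot p_k\rangle+\|\dot p_k\|\le-(N-1)(1+\langle v,r\rangle)+\tfrac12\|r\|^2\le-\tfrac12(N-1)+2\|e^k\|^2.$$

If $N<1$, then $G=-v$, so

$$\langle G,\dot p_k\rangle+\|\dot p_k\|\le\tfrac12(1-N^2)+\tfrac12\|r\|^2\le1-N+2\|e^k\|^2.$$

By Lemma EC.1 and Markov's inequality, with probability at least $9/10$,

$$\frac2K\sum_k\|e^k\|^2\le\frac{8000}{m_1^3}\le\frac\delta{16}.$$

Suppose this holds and Step 2 queries no solution. Each $p_k(t)$ is within $(1+12+12)/m_1$ of a queried point, so $N\ge1-\delta^{1/3}/2$ everywhere on these curves. Let $\pi$ be the probability that a uniform pair $(k,t)$ has $N\le1+\delta/2$. Summing (4) over the curves gives

$$-\frac\delta{16}\le-\frac\Delta K\le-(1-\pi)\frac\delta4+\pi\frac{\delta^{1/3}}2+\frac\delta{16}.$$

Thus $\pi\ge\delta^{2/3}/6$.

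Given $(k,t)$, the point queried in Step 3 is at expected distance at most $40m_2^{-3/2}\le\delta/4$ from $p_k(t)$. It is therefore within $\delta/2$ with probability at least $1/2$. Each trial succeeds with probability at least $\delta^{2/3}/12$, and all trials fail with probability at most $\exp(-28/12)<1/10$. ∎

### Proof of Proposition 1

Inequality (3) implies $\|\nabla g-G\|\le1$. Let $x$ be a non-solution. Put $v=v(x)$, $s=\delta^{1/3}$ and $\zeta(r)=g(x+rv)+\delta r/2$. If $\zeta(s)\le\zeta(0)$, moving to $x+sv$ gains $\delta^{4/3}/2$.

Otherwise, bisection finds $0\le a<b\le s$ with $b-a\le\delta/4$ and $\zeta(a)\le\zeta(0)<\zeta(b)$. By smoothness, $\zeta'(a)>-\delta/4$. So $x'=x+av$ satisfies $g(x')\le g(x)$ and $\langle\nabla g(x'),v\rangle>-3\delta/4$.

If $x'$ is not a solution, then $\langle\nabla g(x'),v(x')\rangle\le1-\|G(x')\|<-\delta$. Hence $w=v(x')-v$ satisfies $\|w\|\le s$ and $\langle\nabla g(x'),w\rangle<-\delta/4$. Moving to $x'+\delta w/(4s^2)$ gains at least $\delta^2/(32s^2)=\delta^{4/3}/32$. Each round uses $O(\log(2/\delta))$ queries, and there are $O(\Delta\delta^{-4/3})$ rounds. ∎

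## EC.2 Building Blocks of the Hard Instances

**Lemma EC.2 (Realization).** *Let $M\ge1$. Suppose that $\nabla g_1$ is bounded and $M$-Lipschitz, $g_2$ is $\frac14$-Lipschitz, and $V:\mathbb R^d\to\mathbb R^d$ is $M$-Lipschitz. Suppose also that $\|V+\nabla g_2\|\le1$ almost everywhere. Then there is an instance with $\varepsilon=L_2=1$ and $L_{1g}+L_{2g}\le CM$ such that*

$$g=g_1+g_2,\qquad G=\nabla g_1-V.$$

*Proof.* Let $f_x$ be the point mass at $x$, so that $\varepsilon=1$. Set

$$l(x,y)=g_1(x)+g_2(y)-\langle V(y),\psi(x-y)\rangle,\qquad\psi(u)=\frac u{1+2M\|u\|}.$$

Put $a=(1+2M\|u\|)^{-1}$. Then $\|\psi(u)\|=(1-a)/(2M)$. The Jacobian $D\psi(u)$ is symmetric with eigenvalues in $\{a,a^2\}$, is $CM$-Lipschitz, and equals the identity $\mathrm{Id}$ at $0$.

Since $\|V\|\le5/4$, the gradient $\nabla_xl=\nabla g_1(x)-D\psi(x-y)V(y)$ is bounded and $CM$-Lipschitz in each argument. Setting $y=x$ gives the formulas for $g$ and $G$. Finally, for almost every $y$,

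$$\nabla_yl=D\psi\,(V+\nabla g_2)+(\mathrm{Id}-D\psi)\nabla g_2-(DV)^{T}\psi .$$

Its norm is at most $a+(1-a^2)/4+(1-a)/2\le1$. ∎

By (5), it suffices to construct hard instances in $\mathcal P(1,C_0,\Delta')$ with $\Delta'=\Delta/C_0$. The constant $C_0$ is absolute, except in Theorem 3(b), where it depends on $H$. Throughout, $\delta$ is sufficiently small, with a threshold independent of $\Delta\ge1$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Define

$$\Pi(s)=1-\chi(s-1)-\chi(-s-1),\qquad\Psi(S,s)=2\chi(s-1)+S\,\Pi(s).$$

Then $0\le\Pi\le1$, with $\Pi=1$ for $|s|\le5/4$ and $\Pi=0$ for $|s|\ge7/4$. For $S\in[0,2]$,

$$0\le\Psi\le2,\qquad\partial_S\Psi=\Pi(s),\qquad\partial_s\Psi=(2-S)\chi'(s-1)+S\chi'(-s-1)\ge0.\tag{EC.1}$$

Also $\Psi(S,s)=S$ for $|s|\le5/4$.

In both main constructions, $x=(x_0,t,w)$ with $x_0,t\in\mathbb R$, and $g$ does not depend on $x_0$. We write $e_0,e_t$ for the unit vectors of these two coordinates.

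## EC.3 Proofs of the Lower Bounds

### Proof of Theorem 2

**Step 1: One hidden coordinate.** Let $h=(16\delta)^{1/3}$ and $n=\lfloor\Delta'/(2h^4)\rfloor$. For $\theta\in[0,n)$, define

$$\phi(\theta,s)=\Psi\Big(\frac\theta n+1-\chi\big(5\chi(\theta)-2-s\big),\ s\Big),\qquad b(\theta)=5\chi'(\theta),$$

and extend both with period $n$ in $\theta$.

For $|s|\le2$, the first argument of $\Psi$ equals $1+\theta/n$ when $\theta\le1/4$, and $\theta/n$ when $\theta\ge3/4$. For $|s|\ge7/4$, the function $\Psi$ does not depend on that argument. Hence the periodic extension is smooth, and its derivatives up to order two are bounded by $C$. When $\theta\bmod n\notin(1/4,3/4)$, we have $\partial_\theta\phi=\Pi(s)/n$.

The operator $\partial_\theta+b\,\partial_s$ annihilates $5\chi(\theta)-2-s$. Since $b\ge0$, (EC.1) gives

$$(\partial_\theta+b\,\partial_s)\phi\ge\Pi(s)/n.\tag{EC.2}$$

**Step 2: The instance.** Let $R\ge1$ be an absolute constant, chosen in Step 3, and let $D=\lceil24R^2\ln n\rceil$. Write $w=(w_1,\dots,w_n)$ with $w_j\in\mathbb R^D$. Draw $u_1,\dots,u_n$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Put

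$$\theta_j=(t/h-j)\bmod n,\qquad\bar w_j=w_j/h^2,\qquad s_j=\langle u_j,\bar w_j\rangle.$$

Exactly one index satisfies $\theta_j\in[0,1)$. We call it the *current* index.

To handle large queries, let $\kappa(\bar w)=1-\chi(\|\bar w\|/R-1)$ and $\omega(\bar w)=\sqrt{1+\|\bar w\|^2/R^2}$. Define

$$\phi_j=\kappa(\bar w_j)\,\phi(\theta_j,s_j)-\omega(\bar w_j),\qquad g=-h^4\sum_j\phi_j,$$

$$X=\big(0,\ 1,\ h\,b(\theta_1)u_1,\ \dots,\ h\,b(\theta_n)u_n\big),\qquad V=\tfrac12X+\sqrt{1-\tfrac14\|X\|^2}\;e_0 .$$

Only the current index contributes to the last $n$ blocks of $X$. Thus $\|X\|^2\le2$, and $V$ is a $C$-Lipschitz unit field.

The Hessian of $g$ in $w$ is block diagonal, with blocks of norm at most $C$. For a non-current index, $\partial_\theta\phi_j$ and its gradient in $\bar w_j$ are $O(1/n)$, and $\partial_\theta^2\phi_j=0$. So the mixed $t,w$ block has norm $O(h)$, and $\partial_t^2g=O(h^2)$. Hence $\nabla g$ is $C$-Lipschitz. In the same way,

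$$\|\nabla g\|^2\le Cnh^4.\tag{EC.3}$$

Since $\phi_j\le1$ everywhere and $\phi_j\ge-1$ at $x=0$, the initial gap is at most $2nh^4\le\Delta'$. Lemma EC.2 with $g_1=g$ and $g_2=0$ gives an instance with

$$\|G\|^2=\|\nabla g-V\|^2=1-\langle X,\nabla g\rangle+\|\nabla g\|^2.\tag{EC.4}$$

**Step 3: Idle indices keep $G$ large.** The gradients of $\kappa$ and $\omega$ have norm at most $C/R$, and at most one $b(\theta_j)$ is nonzero. By (EC.2),

$$-\langle X,\nabla g\rangle\ge h^3\Big(\frac1n\sum_j\kappa(\bar w_j)\Pi(s_j)-\frac CR\Big).\tag{EC.5}$$

Fix $R$ so that the last term is at most $1/4$.

Call $j$ *idle* at $x$ if it is not current and either $|s_j|\le1$ or $\|\bar w_j\|\ge2R$. Near such a point,

$$\phi_j=\kappa(\bar w_j)\,\theta_j/n-\omega(\bar w_j),\qquad b(\theta_j)=0.\tag{EC.6}$$

Thus $g$, $\nabla g$ and $G$ can be evaluated at $x$ without knowing $u_j$.

An idle index with $\|\bar w_j\|\le R$ contributes $h^3/n$ to the right side of (EC.5). Now take an idle index with $\|\bar w_j\|>R$. Both terms of $\phi_j$ in (EC.6) are radially nonincreasing, and $\|\nabla\omega\|^2\ge1/(2R^2)$ there. This index therefore contributes at least $h^4/(2R^2)$ to $\|\nabla g\|^2$. For small $\delta$ we have $nh\ge2R^2$, so this contribution is also at least $h^3/n$.

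If at least $n/2$ indices are idle, (EC.4) and (EC.5) now give

$$\|G\|^2\ge1+h^3/4=1+4\delta>(1+\delta)^2.$$

**Step 4: Most indices stay idle.** Fix the algorithm's random seed and consider a simulated run. The simulator reveals $u_j$ when $j$ is first the current index of a query. It answers each query using (EC.6) for all unrevealed indices.

Given the simulated history, the unrevealed vectors remain independent and uniform. For a query with $\|\bar w_j\|<2R$ and unrevealed $j$, Hoeffding's inequality gives

$$\Pr(|s_j|>1)\le2\exp(-D/(8R^2))\le2n^{-3}.$$

Take a union bound over at most $n/2$ queries and $n$ indices. With probability at least $1-1/n$, every unrevealed index is idle at every query. On this event the simulated and true runs coincide. Each query reveals at most one index, so at least $n/2$ indices are idle at each query. By Step 3, no query is a solution.

Averaging over the seed, some choice of $u_1,\dots,u_n$ has success probability at most $1/n$. Finally, $n\ge c\Delta\delta^{-4/3}$ and $d=2+nD$. ∎

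### Proof of Theorem 3(a)

Answer $G=-1-2\delta$ to the first $Q=\lfloor\Delta'/(16\delta^2)\rfloor$ queries. Let $P=\Delta'/(2\delta)$, and let $Z$ be the set of these queries translated by all integer multiples of $P$. By Cauchy–Schwarz over the at most $Q$ gaps in one period,

$$\int_0^P\operatorname{dist}(x,Z)\,dx\ge\frac{P^2}{4Q}\ge2\delta P.$$

Choose $\lambda\in(0,1]$ so that $g'(x)=-2\delta+\lambda\operatorname{dist}(x,Z)$ has mean zero over a period. Then $g$ is periodic and $g'$ is $1$-Lipschitz. Since $g'\ge-2\delta$, the initial gap is at most $2\delta P=\Delta'$. Lemma EC.2 with $g_1=g$, $g_2=0$ and $V\equiv1$ gives $G=g'-1$. This agrees with every answer, so no query is a solution. ∎

### Proof of Theorem 3(b)

Set $\mu=16\delta$, $n=\lfloor\Delta'/(2\mu)\rfloor$ and $\alpha=1/(50H)$. Let $B\ge6/\alpha$ be an integer, chosen in Step 2, and put $\sigma=B^{-H}$.

**Step 1: One tree.** Split $[0,1)$ recursively into $B$ equal half-open intervals, to depth $H$. A node of height $k$ has length $B^k\sigma$, and leaves have height $0$. Let $\lambda_I(\theta)$ be the length of $I\cap(-\infty,\theta]$.

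Each node $I$ has a real coordinate $s_I$ and a set $A_I$ of *carrier* leaves. A leaf is its own carrier. For an internal node, $A_I$ consists of leaves of $I$, omits the first and last of them, and omits at most an $\alpha$ fraction in total. Define

$$W_I(\theta)=\frac{|I|}{\#A_I}\sum_{J\in A_I}\chi\Big(\frac{\theta-\min J}\sigma\Big),\qquad Z_I=W_I(\theta)-s_I.$$

The function $W_I$ rises from $0$ to $|I|$. It satisfies $0\le W_I'\le C$ and $|W_I''|\le C/\sigma$, and it is constant on each non-carrier leaf.

For an internal node, omitting leaves and rescaling change the sum by at most $\alpha|I|$, and the leaf containing $\theta$ accounts for at most $\sigma$. Hence

$$|W_I-\lambda_I|\le\alpha|I|+\sigma\le2\alpha|I|.\tag{EC.7}$$

For an internal node of height $k$, let $r_I=(5k-2)\alpha|I|$. Let $\rho_I(\theta)$ be the continuous function that equals $2r_I$ to the left of $I$, equals $0$ between the first and last leaves, equals $-2r_I$ to the right of $I$, and is affine on those two leaves.

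Define *labels* recursively. For a leaf, $\Theta_I=[Z_I]_0^{|I|}$. For an internal node, let $\Sigma_I$ be the sum of the labels of its children, and set

$$\Theta_I=\left[\Big[\,[\Sigma_I]_{Z_I-r_I}^{Z_I+r_I}+\rho_I(\theta)\Big]_{Z_I-r_I}^{Z_I+r_I}\right]_0^{|I|}.\tag{EC.8}$$

The labels have three properties.

1. *Monotonicity.* Along $\dot\theta=1$, $\dot s_I=W_I'(\theta)$, each $Z_I$ is constant and each $\rho_I$ is nonincreasing. By induction, every label is nonincreasing.

2. *Boundary values.* For an internal node, $\Theta_I=[r_I-s_I]_0^{|I|}$ when $\theta\le\min I$, and $\Theta_I=[|I|-r_I-s_I]_0^{|I|}$ when $\theta\ge\sup I$. At the root, $r_I<1/10$. So if the root coordinate has absolute value at most $1/10$, then $\chi(\Theta_{\rm root})$ equals $0$ at $\theta=0$ and equals $1$ for $\theta\ge1$.

3. *Lipschitz bounds.* Expression (EC.8) is $1$-Lipschitz in each of $\Sigma_I$, $Z_I$ and $\rho_I$. A node not containing $\theta$ has a label that depends only on its own coordinate. For fixed $\theta$, the root label therefore depends on at most $HB+1$ coordinates, and is $1$-Lipschitz in each. It is also $C_H/\sigma$-Lipschitz in $\theta$.

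**Step 2: The instance.** Take $n$ such trees, and orthonormal vectors $u_I$ indexed by all their nodes. Put $s_I=\langle u_I,w\rangle/\sigma$. Tree $j$ is evaluated at $\theta_j=(t-j)\bmod n$, and is *current* if $\theta_j\in[0,1)$. Write $s_j,W_j,\Theta_j$ for the quantities at its root. Define

$$\phi_j=\Psi\Big(\frac{\theta_j}n+1-\chi(\Theta_j),\,20s_j\Big),\qquad\phi_j^0=\Psi\Big(\frac{\theta_j}n+1-\chi(\theta_j),\,20s_j\Big),$$

$$g=-\mu\sum_j\phi_j,\qquad g_1=-\mu\sum_j\phi_j^0,\qquad g_2=g-g_1.$$

By Property 2, $\phi_j$ is continuous when $\theta_j$ wraps around, and $\phi_j=\phi_j^0$ unless tree $j$ is current. The initial gap is at most $2\mu n\le\Delta'$. By Property 3, $g_2$ is Lipschitz, with

$$\|\nabla g_2\|^2\le C_H\mu^2B/\sigma^2=C_H\mu^2B^{2H+1}$$

almost everywhere. Taking this $C_H\ge1$, choose

$$B=\big\lfloor(4C_H\mu)^{-1/(2H+1)}\big\rfloor.$$

For small $\delta$ we have $B\ge6/\alpha$. Moreover, $\|\nabla g_2\|^2\le\mu/4\le1/16$ and $\mu\le\sigma^2$.

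The function $g_1$ is smooth. Its Hessian in $w$ is diagonal in the root directions. As in Step 2 of the proof of Theorem 2, its full Hessian has norm at most $C\mu/\sigma^2\le C$, and

$$\|\nabla g_1\|^2\le Cn\mu.\tag{EC.9}$$

Let

$$X=e_t+\sigma\sum_j\sum_{I\text{ in tree }j}W_I'(\theta_j)\,u_I,\qquad\bar\Pi=\frac1n\sum_j\Pi(20s_j).$$

At most $H+1$ terms of $X-e_t$ are nonzero at any point. Hence $X$ is $C_H$-Lipschitz, and $\|X\|^2\le2$ for small $\delta$.

Follow the flow of $X$ for a short time $\eta$. By Property 1, the first argument of $\Psi$ in $\phi_j$ grows by at least $\eta/n$, and $s_j$ does not decrease. By (EC.1), $\phi_j$ grows by at least $\Pi(20s_j)\eta/n$. Wherever $g$ is differentiable, it follows that

$$\langle X,\nabla g\rangle\le-\mu\bar\Pi.\tag{EC.10}$$

Define

$$q=\mu(\bar\Pi-\tfrac14)+\langle X,\nabla g_1\rangle,\qquad V=\tfrac12X+\sqrt{1+q-\tfrac14\|X\|^2}\;e_0.$$

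Differentiating $g_1$ shows that

$$q=\mu\Big(-\tfrac14+\sum_j\big(\Pi(20s_j)\chi'(\theta_j)-W_j'(\theta_j)\,\partial_{s_j}\phi_j^0\big)\Big).$$

Only the current tree contributes to this sum. So $|q|\le C\mu$, and $q$ is $C\mu/\sigma$-Lipschitz. The radicand is at least $1/4$, and $V$ is $C_H$-Lipschitz. By (EC.10), almost everywhere,

$$\|V+\nabla g_2\|^2=1+\mu(\bar\Pi-\tfrac14)+\langle X,\nabla g\rangle+\|\nabla g_2\|^2\le1.$$

Lemma EC.2 now gives an instance with $G=\nabla g_1-V$ and

$$\|G\|^2=1+\mu(\bar\Pi-\tfrac14)+\|\nabla g_1\|^2.\tag{EC.11}$$

All of this holds for every admissible choice of carriers and directions.

**Step 3: The adversary.** Let $Q=\lfloor\frac n2(\alpha B/2)^H\rfloor$, and let the dimension of $w$ be at least $Q$ plus the number of nodes. Initially all nodes are *closed*.

Each query *visits* the leaf of the current tree that contains $\theta_j$. Before answering, the adversary works upward from the leaves and *opens*:

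- the visited leaf, if it is closed;
- every closed internal node with more than $\alpha B$ open children;
- every closed internal node in which more than an $\alpha/2$ fraction of the leaves have been visited.

When $I$ opens, $u_I$ is chosen orthogonal to all earlier directions and to the $w$-parts of all queries so far. If $I$ is internal, $A_I$ is the set of its unvisited leaves other than the first and last. Out of its $B^k$ leaves, this omits at most $\alpha B^k/2+3\le\alpha B^k$, as required. After query $Q$, the remaining nodes receive directions and carriers by the same rule.

Fix a query, and classify the nodes just after its opening step. In the final instance, every node closed at this moment has $s_I=0$ and $W_I'(\theta)=0$ at this query, where $\theta$ is the argument of its tree.

We claim that every label at this query is determined by the data of the open nodes, and that each closed node of height $k$ satisfies

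$$|\Theta_I-\lambda_I(\theta)|\le5k\alpha|I|.\tag{EC.12}$$

We use induction on $k$. An open node has known data and, by induction, known labels for its children. A closed leaf does not contain $\theta$, so its label equals $\lambda_I(\theta)$.

Now let $I$ be closed and internal. It has at most $\alpha B$ open children, and the label of each such child $J$ differs from $\lambda_J$ by at most $|J|$. Hence

$$|\Sigma_I-\lambda_I|\le(5k-4)\alpha|I|.$$

Since $Z_I=W_I$, (EC.7) gives $|\Sigma_I-Z_I|\le r_I$. There are two cases.

- If $\rho_I(\theta)=0$, all projections in (EC.8) are inactive, and $\Theta_I=\Sigma_I$ is known.
- If $\rho_I(\theta)\ne0$, then $\theta$ lies before or after all possible carriers. So $Z_I$ equals $0$ or $|I|$ regardless of $A_I$, and $\Theta_I$ is again known.

In both cases $|\Theta_I-\lambda_I|\le r_I+2\alpha|I|=5k\alpha|I|$. This proves the claim.

It follows that $g$ at the query is determined by the open nodes. So are $X$ and $\bar\Pi$. So is $\nabla g_1$, because $\partial_{s_j}\phi_j^0=0$ at $s_j=0$. The adversary can therefore return the values of $g$ and $G$ that the final instance takes at this query.

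**Step 4: Counting.** By induction on the opening rules, a node of height $k$ opens only after at least $(\alpha B/2)^k$ of its leaves have been visited. During the $Q$ queries, at most $n/2$ roots open. Every closed root has $s_j=0$, so $\bar\Pi\ge1/2$ at each query. By (EC.11),

$$\|G\|^2\ge1+\mu/4=1+4\delta>(1+\delta)^2.$$

No query is a solution, and

$$Q\ge c_H\,\Delta\,\delta^{-1-H/(2H+1)}=c_H\,\Delta\,\delta^{-\frac32+\frac1{4H+2}}.\qquad∎$$

### Proof of Corollary 1

In the proofs of Theorems 2 and 3(b), replace $\Delta'$ by a sufficiently small constant. By (EC.3), or by (EC.9) together with $\|\nabla g_2\|^2\le\mu/4$, the objective $g$ is then $\frac14$-Lipschitz. The field $G$ has a Lipschitz constant independent of $n$, and $\|\nabla g-G\|\le1$ almost everywhere.

Apply Lemma EC.2 again, now with $(g_1,g_2,V)=(0,g,-G)$. The new instance has the same $g$ and $G$, the law $f_x$ is the point mass at $x$, and

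$$\mathbb E_{y\sim f_x}[l(x',y)]=g(x)+\langle G(x),\psi(x'-x)\rangle .$$

The function $\psi$ does not depend on the hidden data. The stronger oracle can therefore be simulated by one value query, and both lower bounds apply. ∎
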